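# How far can bootstrap bandwidth selection from a contaminated sample be extended?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delaigle and Gijbels showed that a bootstrap bandwidth for the deconvolving kernel estimator is consistent for target densities with four derivatives, without requiring the error to be ordinary smooth or supersmooth. We find how much smoothness is needed at this level of generality, for kernels with Fourier transform $(1-t^2)_+^r$, $r\ge2$. With a suitable pilot bandwidth, two square integrable derivatives suffice for every known error whose characteristic function has no zeros. Fewer do not suffice for any method. Let the error be an equal mixture of Laplace laws centred at $0$, $1$ and $\alpha$. For almost every $\alpha$, every $s<2$ and every selector, there is a density of Sobolev smoothness $s$ at which the ratio of the attained to the minimal mean integrated squared error is not bounded in probability. For $\alpha=\sqrt2$, a modified bootstrap keeps the expected ratio bounded at every square integrable density. Under three regularity conditions on the error, we give a necessary and sufficient condition for a bounded expected ratio, and bounds on the best constant. Every value in $[1,\infty]$ is the best constant for some error.

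*Key words and phrases:* bandwidth selection, bootstrap, deconvolution, Diophantine approximation, lower bound, oracle inequality.

## 1 Introduction

We study the choice of the bandwidth when a density is estimated from observations that carry additive noise of known distribution. The estimator is the deconvolving kernel estimator of Carroll and Hall (1988) and Stefanski and Carroll (1990). The benchmark is the bandwidth that minimizes its mean integrated squared error (MISE).

Delaigle and Gijbels (2001) estimate this bandwidth by a smoothed bootstrap. Their consistency theorem asks for four bounded derivatives of the target, but it prescribes no form of decay for the characteristic function $\varphi_Z$ of the error. One might expect the smoothness assumption to be removable altogether. Without noise, Stone (1984) proved that cross-validation is asymptotically optimal at every bounded density, and the lower bounds of Hall and Marron (1991) limit only the speed at which selectors converge.

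For contaminated data, Hesse (1999) and Youndjé and Wells (2002) study the optimality of cross-validation under ordinary smooth errors. Comte, Rozenholc and Taupin (2006) obtain oracle inequalities for a projection estimator under ordinary smooth and supersmooth errors. In Gaussian linear models, Golubev (2010) allows an arbitrary spectrum. The last two papers compare the selected estimator with a penalized oracle, whose risk can be of larger order than the minimal risk. Tsybakov (2000) showed that a logarithmic loss can be unavoidable in exponentially ill-posed problems. These results do not tell us for which errors the minimal MISE of a second order kernel estimator can be matched.

We answer this question under three regularity conditions on the error. The minimal MISE can be matched in expectation up to a constant, at every square integrable density, if and only if
$$
(\log j)\int_{j-1}^{j}|\varphi_Z(t)|^{-2}dt=O\Big(\int_0^{\lambda j}|\varphi_Z(t)|^{-2}dt\Big)\quad\text{as }j\to\infty,\ \text{for some }\lambda>1. \tag{1.1}
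$$
When (1.1) fails, no density estimator of any kind can match it, even on a Sobolev space of order $s<2$. At order two the bootstrap is asymptotically optimal in probability for every error without Fourier zeros.

The obstacle is irregular decay of $\varphi_Z$ rather than fast decay. Normal errors cause no asymptotic loss, whereas a mixture of three Laplace densities can cause an unbounded one. A deep dip of $|\varphi_Z|$ can hide a signal that is too weak to be detected safely, yet strong enough to change the optimal bandwidth.

The two-point comparison in our lower bounds goes back to Lepski (1990) and Brown and Low (1996). Diophantine approximation was used in deconvolution by Johnstone and Raimondo (2004), for minimax rates in the periodic boxcar model. For errors whose characteristic function actually vanishes, see Hall and Meister (2007).

Section 2 sets out the estimator and its risk, and Section 3 describes two bootstrap selectors. The general results are in Section 4 and the examples in Section 5. The Appendix contains the proofs.

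## 2 The estimator and its risk

We observe $n$ independent copies of $Y=X+Z$, with $X$ and $Z$ independent. The density $f$ of $X$ is square integrable. The density $f_Z$ is known, and $\varphi_Z$ has no real zeros. Write $R(u)=\int u^2$, and let $\mathcal F^s$ be the set of densities with $\int(1+t^2)^s|\varphi_X(t)|^2dt<\infty$.

Throughout, the kernel $K$ has Fourier transform
$$k(t)=(1-t^2)_+^r,\qquad r\ge2\text{ fixed}.$$
Delaigle and Gijbels use $r=3$ in their computations. The estimator with bandwidth $h$ has Fourier transform $k(ht)\widehat\varphi_Y(t)/\varphi_Z(t)$, where $\widehat\varphi_Y$ is the empirical characteristic function. Put
$$w(t)=|\varphi_Z(t)|^{-2},\qquad W(T)=\int_0^Tw,\qquad w_j=\int_{j-1}^jw,$$
$$B(T)=\frac1{2\pi}\int\{1-k(t/T)\}^2|\varphi_X(t)|^2dt,\qquad V(T)=\frac1{2\pi}\int k(t/T)^2w(t)\,dt,$$
and $M(T)=B(T)+V(T)/n$. The usual bias and variance decomposition reads
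$$\mathrm{MISE}(1/T)=B(T)+\frac1{2\pi n}\int k(t/T)^2\{w(t)-|\varphi_X(t)|^2\}\,dt. \tag{2.1}$$
Consequently
$$\max\{B(T),\,M(T)-R(f)/n\}\le \mathrm{MISE}(1/T)\le M(T). \tag{2.2}$$

The function $B$ is positive and nonincreasing, and $V$ is nondecreasing. Concavity of $x\mapsto1-(1-x)_+^r$ and monotonicity of $k$ give, for $0<S\le T$,
$$B(S)\le (T/S)^4B(T),\qquad k(S/T)^2W(S)\le \pi V(T)\le W(T). \tag{2.3}$$
If $f\in\mathcal F^2$, then $B(T)=O(T^{-4})$.

Let $\mathcal M_n(f)=\inf_h\mathrm{MISE}(h)$. Then $\mathcal M_n(f)\to0$. For large $n$ the infimum is attained, and any minimizer $h_n$ tends to zero. By (2.2) and (2.3),
$$n\mathcal M_n(f)\to\infty,\qquad M(1/h_n)\sim\mathcal M_n(f),\qquad \mathcal M_n(f)\ge B(1)h_n^4\ \text{ for large }n. \tag{2.4}$$

A *selector* is a sequence of positive measurable functions $\widehat h_n$ of the sample. We assess it by the random ratio
$$\mathcal R_n=\mathrm{MISE}(\widehat h_n)/\mathcal M_n(f),$$
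where the numerator is the function (2.1) evaluated at the selected bandwidth.

## 3 Two bootstrap selectors

### 3.1 A pilot bandwidth fixed in advance

Let $L$ be a pilot kernel whose Fourier transform $\varphi_L$ is bounded, continuous at zero and equal to one there. Let $g$ be a pilot bandwidth. The bootstrap criterion $\mathrm{MISE}^*(h)$ of Delaigle and Gijbels is (2.1) with $\varphi_X$ replaced by
$$\widehat\varphi_{X,g}(t)=\varphi_L(gt)\widehat\varphi_Y(t)/\varphi_Z(t).$$
We let $h_n^*$ be a minimizer of this criterion over all $h>0$, with an arbitrary value if there is none.

### 3.2 A pilot bandwidth tied to $h$

For rough densities we let the pilot vary with the candidate bandwidth. Fix numbers $\mu_m\ge1$ converging to a finite limit $\mu$, and set
$$T_m=\mu_mm,\qquad b_m(t)=\{2k(t/T_m)-k(t/T_m)^2\}\,1_{\{|t|\le m\}}.$$
Let $\widehat m$ minimize
$$\widehat C(m)=\frac{V(T_m)}n-\frac1{2\pi}\int b_m(t)\Big\{|\widehat\varphi_Y(t)|^2-\frac1n\Big\}w(t)\,dt \tag{3.1}$$
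over the finite set $\mathcal G_n=\{m\in\mathbb N:m\ge3,\ V(T_m)\le n\}$. The *tied selector* is $1/T_{\widehat m}$.

Apart from a factor $1-n^{-1}$ in one term, (3.1) is the reduced criterion $\mathrm{MISE}_2^*$ of Delaigle and Gijbels, with a sinc pilot kernel, with $g=\mu_mh$, and with the diagonal terms deleted. Pilots that depend on $h$ appear in Taylor (1989) and Jones, Marron and Park (1991). The deletion of the diagonal is as in Hall, Marron and Park (1992).

## 4 What a selector can achieve

Some of the results use the following assumptions on the error.

**Condition E:**

(E1) $\sum_{m\in\mathbb Z}\sup_{[m,m+1]}f_Z<\infty$;

(E2) for some $0<\gamma<4$ and all large $t$, $\varphi_Z$ is continuously differentiable and $|\varphi_Z'(t)|\le t^\gamma|\varphi_Z(t)|$;

(E3) for some $a>1$ and all large $T$, $W(aT)\ge2W(T)$.

Condition (E2) excludes extremely narrow dips of $|\varphi_Z|$, and (E3) excludes very long stretches on which $W$ hardly grows. Both are discussed in Section 4.2.

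For $\lambda\ge1$ define
$$\rho_0(\lambda)=\limsup_{j\to\infty}\frac{w_j}{W(\lambda j)},\qquad \rho(\lambda)=\limsup_{j\to\infty}\frac{w_j\log j}{W(\lambda j)},\qquad G(\lambda)=\{1-k(1/\lambda)\}^{-2}.$$
Both $\rho_0$ and $\rho$ are nonincreasing, and $\rho_0(\lambda)>0$ implies $\rho(\lambda)=\infty$. The function $G$ increases continuously from $G(1)=1$ to infinity.

### 4.1 Upper and lower bounds

We begin with densities that have two derivatives. No part of Condition E is needed here.

**Theorem 1.** *Let $f\in\mathcal F^2$. If $g\to0$ and $\int t^4|\varphi_L(gt)|^2w(t)\,dt=o(n)$, then*
$$h_n^*/h_n\xrightarrow{P}1\qquad\text{and}\qquad \mathrm{MISE}(h_n^*)/\mathcal M_n(f)\xrightarrow{P}1.$$

The requirement on $g$ is Condition (C4) of Delaigle and Gijbels. For compactly supported $\varphi_L$ it holds, whatever the error, if $g\to0$ slowly enough. For the present kernels, Theorem 1 dispenses with their conditions on higher derivatives, with (C1)–(C3), and with a search interval depending on $h_n$.

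The next theorem shows that the order two cannot be lowered.

**Theorem 2.** *Assume (E2) and (E3), and let $0\le s<2$.*

*(i) If $\rho_0(\lambda)>0$ for some $\lambda>1$, and $1<C<G(\lambda)$, then no selector satisfies $P(\mathcal R_n\le C)\to1$ at every $f\in\mathcal F^s$. Moreover, no selector satisfies $\widehat h_n/h_n\xrightarrow{P}1$ at every $f\in\mathcal F^s$.*

*(ii) If $\rho_0(\lambda)>0$ for all $\lambda>1$, then no selector satisfies $\mathcal R_n=O_P(1)$ at every $f\in\mathcal F^s$.*

The density at which a given selector fails does not vary with $n$.

For the expected ratio we obtain a characterization. Let
$$C^*=\inf_{\text{selectors}}\ \sup_{f\in\mathcal F^0}\ \limsup_{n\to\infty}\mathrm E\,\mathcal R_n .$$

**Theorem 3.** *Assume Condition E, and let $0\le s<2$. The following are equivalent.*

*(a) $\rho(\lambda)<\infty$ for some $\lambda>1$, that is, (1.1) holds.*

*(b) $C^*<\infty$.*

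*(c) Some selector has $\mathrm E\,\mathcal R_n=O(1)$ at every $f\in\mathcal F^s$.*

*(d) Some density estimator $\widetilde f_n$ has $\mathrm E\,R(\widetilde f_n-f)=O(\mathcal M_n(f))$ at every $f\in\mathcal F^s$.*

*When they hold, a tied selector achieves a finite bound in (b).*

The same arguments bound the constant.

**Theorem 4.** *Let $1\le\Lambda<\infty$.*

*(i) Under (E1) and (E3), if $\rho(\lambda)=0$ for all $\lambda>\Lambda$, then some tied selector has $\limsup\mathrm E\,\mathcal R_n\le G(\Lambda)$ at every $f\in\mathcal F^0$.*

*(ii) Under (E2) and (E3), if $\rho(\lambda)=\infty$ for all $1<\lambda<\Lambda$, then $C^*\ge G(\Lambda)$.*

Under Condition E we therefore have $C^*=\{1-k(1/\Lambda)\}^{-2}$ whenever $\rho$ jumps from infinity to zero at $\Lambda$. If $\rho$ is finite and positive on an interval, then $C^*$ is finite, but we do not determine its value.

### 4.2 Checking the conditions

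Condition (E1) holds for bounded unimodal densities and their finite mixtures. Condition (E2) holds for the Laplace, gamma, Cauchy and normal laws.

Consider the two classes of Fan (1991). An ordinary smooth error of order $\beta$ has $w_j\asymp j^{2\beta}$ and $W(T)\asymp T^{2\beta+1}$. A supersmooth error of order $\beta$ has $\log w_j\sim cj^\beta$ and $\log W(T)\sim cT^\beta$, with the same $c>0$. In both cases (E3) holds and $\rho(\lambda)=0$ for every $\lambda>1$. Theorem 4(i) with $\Lambda=1$ gives the following.

**Corollary 1.** *For any ordinary smooth or supersmooth error satisfying (E1), some tied selector has $\mathrm E\,\mathcal R_n\to1$ at every square integrable density.*

## 5 Examples

### 5.1 A mixture of three Laplace densities

For irrational $\alpha$, let
$$f_Z(z)=\tfrac16\big(e^{-|z|}+e^{-|z-1|}+e^{-|z-\alpha|}\big),\qquad \varphi_Z(t)=\frac{1+e^{it}+e^{i\alpha t}}{3(1+t^2)}. \tag{5.1}$$
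This characteristic function has no real zeros. How deep its dips are depends on the rational approximations of $\alpha$. Recall that $\alpha$ is *badly approximable* if, for some $c>0$, $|q\alpha-p|\ge c/q$ for all integers $p$ and $q\ge1$. Every quadratic irrational has this property.

**Theorem 5.** *Consider the error (5.1).*

*(i) If $\alpha$ is badly approximable, then Condition E holds and $C^*<\infty$.*

*(ii) For Lebesgue almost every $\alpha$, Condition E holds and $\rho_0(\lambda)>0$ for all $\lambda>1$. Hence Theorem 2(ii) applies, and all four statements of Theorem 3 fail.*

Theorem 1 holds for all these errors. For almost every $\alpha$, the bootstrap ratio thus tends to one in probability on $\mathcal F^2$, while no selector has a ratio that is bounded in probability throughout $\mathcal F^s$, for any $s<2$.

### 5.2 Errors with a prescribed constant

**Proposition 1.** *For every $\Lambda>1$ there is a symmetric error density satisfying Condition E for which $C^*=G(\Lambda)$.*

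Together with Corollary 1 and Theorem 5(ii), this shows that $C^*$ takes every value in $[1,\infty]$.

## A Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line, except where $C$ is fixed by a statement. For functions of $t$ we use the real inner product $\langle u,v\rangle=(2\pi)^{-1}\operatorname{Re}\int u\bar v$ and its norm $\|\cdot\|$. We also write
$$\xi=\frac{\widehat\varphi_Y-\varphi_Y}{\varphi_Z},\qquad \bar w_j=\max_{1\le i\le j}w_i,\qquad D_j=\bar w_j\log j,\qquad \Delta_j=\sqrt{W(j)D_j}+D_j.$$
Iterating (E3) gives, with $\nu=\log2/\log a$,
$$W(S)\le2(S/T)^\nu W(T)\qquad\text{for all large }S\text{ and }T\ge S. \tag{A.1}$$

### A.1 Preliminary lemmas

We use the inequality of Bousquet (2002) in the following form. Let $\zeta_1,\dots,\zeta_n$ be i.i.d. centred elements of a separable real Hilbert space, with $\|\zeta_i\|\le\Gamma$ and $n\sup_{\|u\|\le1}\mathrm E\langle u,\zeta_1\rangle^2\le\sigma^2$. Then $S=\|\sum\zeta_i\|$ satisfies, for $x>0$,
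$$P\Big\{S>\mathrm ES+\sqrt{2x(\sigma^2+2\Gamma\,\mathrm ES)}+\Gamma x/3\Big\}\le e^{-x}. \tag{A.2}$$

**Lemma A.1.** *Assume (E1) and let $j\in\mathcal G_n$. Let $b$ and $u$ be nonrandom functions vanishing outside $[-j,j]$, with $0\le b\le1$ and $\|u\|<\infty$. Put $Q=\|\sqrt b\,\xi\|^2-(2\pi n)^{-1}\int bw$. Then each of the inequalities*
$$Q\le C\Delta_j/n,\qquad |\langle u,\xi\rangle|\le C\|u\|\sqrt{D_j/n}$$
*fails with probability at most $j^{-8}$. Moreover $\mathrm E|Q|\le\{C\Delta_j+R(f)\}/n$. The constant $C$ depends only on $f_Z$ and $K$.*

*Proof.* We first bound the variance of a linear functional. Let $H(y)=\int\bar u(t)e^{ity}\varphi_Z(t)^{-1}dt$. Take an integrable $\chi\ge0$ with $\chi\ge1$ on $[0,1]$ and Fourier transform supported in $[-1,1]$; a multiple of the Fejér kernel will do. For every integer $m$,
$$
\begin{aligned}
\int_m^{m+1}|H|^2&\le\int|H(y)|^2\chi(y-m)\,dy\le C\iint_{|t-t'|\le1}|u(t)u(t')|\sqrt{w(t)w(t')}\,dt\,dt'\\
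&\le C\sum_{i\in\mathbb Z}\Big(\int_{i-1}^i|u|\sqrt w\Big)^2\le C\bar w_j\|u\|^2 .
\end{aligned}
$$
Since $f_Y=f*f_Z$, we have $\sum_m\sup_{[m,m+1]}f_Y\le2\sum_m\sup_{[m,m+1]}f_Z$. Hence $\mathrm E|H(Y)|^2\le C\bar w_j\|u\|^2$.

Let $\zeta_l(t)=n^{-1}\sqrt{b(t)}\{e^{itY_l}-\varphi_Y(t)\}/\varphi_Z(t)$. In (A.2) we may take $\sigma^2=C\bar w_j/n$ and $\Gamma=2\sqrt{W(j)}/n$. Also
$$(\mathrm ES)^2\le \mathrm ES^2\le(2\pi n)^{-1}\int bw\le W(j)/n.$$

By (E1), $\varphi_Z$ is square integrable, so the Cauchy–Schwarz inequality gives $W(T)\ge cT^2$. Thus $n\ge V(T_j)\ge cW(j/2)\ge cj^2$. Together with $W(j)\le j\bar w_j$, this yields
$$\Gamma\,\mathrm ES\le C\bar w_j/n,\qquad \Gamma^2\log j\le C\bar w_j/n.$$
With $x=8\log j$, (A.2) now gives $S\le\mathrm ES+C\sqrt{D_j/n}$ outside an event of probability $j^{-8}$. Squaring proves the first inequality. For the second, take $b=1_{[-j,j]}$ and project the $\zeta_l$ on the real line spanned by $u$. The same bounds apply, and in addition $\mathrm ES\le\sigma$.

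Finally, $|\mathrm EQ|=\|\sqrt b\,\varphi_X\|^2/n\le R(f)/n$, and
$$\operatorname{Var}Q\le n\mathrm E\|\zeta_1\|^4+2n^2\mathrm E\langle\zeta_1,\zeta_2\rangle^2\le(\Gamma^2+2\sigma^2)\mathrm ES^2\le C\bar w_jW(j)/n^2.\qquad\square$$

**Lemma A.2.** *Under (E1) there is a constant $A\ge1$, depending only on $f_Z$ and $K$, with the following property. If $0<\varepsilon\le1/A$ and $\Delta_j\le\varepsilon^2V(T_j)$ for all large $j$, then the tied selector satisfies*
$$\limsup_{n\to\infty}\mathrm E\,\mathcal R_n\le(1+A\varepsilon)G(\mu)\qquad\text{at every }f\in\mathcal F^0.$$

*Proof.* Put $\widetilde M(m)=V(T_m)/n+\|\sqrt{1-b_m}\,\varphi_X\|^2$. For $|t|\le m$ we have $1-b_m(t)=\{1-k(t/T_m)\}^2$. For $|t|>m$ we have $1-b_m(t)=1\le G(\mu_m)\{1-k(t/T_m)\}^2$. Therefore
$$M(T_m)\le\widetilde M(m)\le G(\mu_m)M(T_m).$$

Let $l$ be the largest integer with $T_l\le1/h_n$. Then $l\to\infty$, and $T_lh_n\to1$ because $T_{l+1}/T_l\to1$. By (2.3) and (2.4), $l\in\mathcal G_n$ for large $n$, and
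$$\widetilde M(l)\le\{G(\mu)+o(1)\}\mathcal M_n(f),\qquad n^{-1}+l^{-7}=o(\mathcal M_n(f)). \tag{A.3}$$

Let $Q_m$ be the variable $Q$ of Lemma A.1 for $b=b_m$. Expanding (3.1) gives
$$\widehat C(m)+R(f)=\widetilde M(m)-Q_m-2\langle b_m\varphi_X,\xi\rangle.$$
Since $\widehat C(\widehat m)\le\widehat C(l)$,
$$\widetilde M(\widehat m)\le\widetilde M(l)+Q_{\widehat m}-Q_l+2\langle(b_{\widehat m}-b_l)\varphi_X,\xi\rangle. \tag{A.4}$$

For each $m\in\mathcal G_n$, apply Lemma A.1 with $j=\max(m,l)$, $b=b_m$ and $u=(b_m-b_l)\varphi_X$. All the resulting inequalities hold on an event $\Omega$ with
$$P(\Omega^c)\le2\sum_{m\ge3}\max(m,l)^{-8}\le Cl^{-7}.$$
Since $(b_m-b_l)^2\le(1-b_m)+(1-b_l)$, we have $\|u\|^2\le\widetilde M(m)+\widetilde M(l)$. For large $n$ we also have
$$D_j/n\le\Delta_j/n\le\varepsilon^2\{\widetilde M(m)+\widetilde M(l)\}.$$
On $\Omega$, (A.4) therefore implies
$$(1-C\varepsilon)\widetilde M(\widehat m)\le(1+C\varepsilon)\widetilde M(l)+|Q_l|.$$
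Here $\mathrm E|Q_l|\le C\varepsilon^2\widetilde M(l)+R(f)/n$. On $\Omega^c$ we use $\widetilde M(\widehat m)\le1+R(f)$. For a large enough $A$ we obtain
$$\mathrm E\widetilde M(\widehat m)\le(1+A\varepsilon)\widetilde M(l)+O(n^{-1}+l^{-7}).$$
The lemma follows from (2.2) and (A.3). $\square$

### A.2 Proof of Theorem 1

The assumptions on $g$ and dominated convergence give
$$\mathrm E\int(1+t^4)|\widehat\varphi_{X,g}-\varphi_X|^2\to0.$$
By passing to almost surely convergent subsequences, it suffices to treat a nonrandom sequence $\varphi_n$ with $\int(1+t^4)|\varphi_n-\varphi_X|^2\to0$. Let $F_n(v)$ be (2.1) with $T=v^{-1/2}$ and with $\varphi_n$ in place of $\varphi_X$.

For fixed $v>0$, both $F_n(v)$ and $\inf_{v'\ge v}F_n(v')$ tend to $B(v^{-1/2})$. This limit is positive and tends to zero with $v$. Also $F_n(v)\to\infty$ as $v\downarrow0$ for fixed $n$. So minimizers $v_n$ exist for large $n$, and $v_n\to0$.

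Put
$$U(v)=\int t^2(1-vt^2)_+^{2r-1}w(t)\,dt,\qquad \vartheta(x)=\frac{\{1-(1-x)_+^r\}(1-x)_+^{r-1}}{rx}.$$
The equation $F_n'(v_n)=0$ is
$$U(v_n)-\int t^2(1-v_nt^2)_+^{2r-1}|\varphi_n(t)|^2dt=nrv_n\int t^4\vartheta(v_nt^2)|\varphi_n(t)|^2dt.$$
The integral on the left is bounded and $U(v_n)\to\infty$. Moreover $0\le\vartheta\le1$ and $\vartheta(0+)=1$. Hence
$$U(v_n)/v_n\sim2\pi r\,nR(f''). \tag{A.5}$$
The choice $\varphi_n=\varphi_X$ shows that $h_n^2$ also satisfies (A.5). Since $U$ is nonincreasing, $v\le v'$ implies $v'/v\le\{U(v)/v\}/\{U(v')/v'\}$. It follows that $v_n/h_n^2\to1$.

By (2.3), $B(v_n^{-1/2})\sim B(1/h_n)$. The derivative of $v\mapsto V(v^{-1/2})$ is $-rU(v)/\pi$, which by (A.5) is $O(nh_n^2)$ between $v_n$ and $h_n^2$. So the two values of $V/n$ differ by $o(h_n^4)$. The second assertion now follows from (2.2) and (2.4). $\square$

### A.3 A family of densities for the lower bounds

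Assume (E2) and (E3). The classes $\mathcal F^s$ decrease with $s$, so we may take $1<s<2$. Fix $\kappa$ with $\max(\gamma,2s)<\kappa<4$, and put $e_j=j^{-\kappa}$.

Suppose that $\lambda>1$ and that $\rho_0(\lambda)>0$ or $\rho(\lambda)=\infty$. Along a sequence of integers attaining this upper limit, we eventually have
$$W(j+2)\le w_j\log j. \tag{A.6}$$
Each application below involves either one $\lambda$ or all integers $\lambda\ge2$. We choose a set $J$ of large integers satisfying (A.6) that contains infinitely many terms of each of the corresponding sequences. It can be made as sparse as we wish.

*The perturbations.* Let $\psi:\mathbb R\to[0,1]$ be smooth and even, equal to one on $[-1,1]$ and zero outside $[-2,2]$. For $j\in J$, let $\delta_j$ be the real function with Fourier transform
$$\tau_j\{\psi(t-j)+\psi(t+j)\}/\varphi_Z(t),$$
where $\tau_j>0$ is chosen so that $R(\delta_j)=e_j$. Then
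$$\tau_j^2\le\pi e_j/w_j. \tag{A.7}$$

We can write $\delta_j(x)=2\operatorname{Re}\{e^{-ijx}v_j(x)\}$, where $v_j$ has Fourier transform $u_j(t)=\tau_j\psi(t)/\varphi_Z(j+t)$. Here $\int|u_j|^2=\pi e_j$. By (E2), (A.6) and (A.7),
$$\int|u_j'|^2\le C\tau_j^2W(j+2)+Cj^{2\gamma}e_j\le Cj^{2\gamma}e_j.$$
The Cauchy–Schwarz inequality and Plancherel's identity then give
$$\Big(\int|v_j|\Big)^2\le\pi j^\gamma\int(1+j^{-2\gamma}x^2)|v_j(x)|^2dx\le Cj^{\gamma-\kappa}\to0.$$
In particular $\delta_j$ is integrable, and $\int\delta_j=0$.

*Positivity.* Let $f_C$ be the standard Cauchy density. We have $v_j=v_j*\chi$ for a fixed Schwartz function $\chi$ whose Fourier transform is one on $[-2,2]$. Hence $|\delta_j|\le C_1|v_j|*f_C$ for a constant $C_1$. Make $J$ so sparse that
$$\sum_{j\in J}\int|v_j|\le\frac1{4C_1},\qquad \sum_{j\in J}j^se_j^{1/2}<\infty.$$
For $\omega\in\{0,1\}^J$, define
$$f_0=c_0f_C+2C_1\sum_{j\in J}|v_j|*f_C,\qquad f_\omega=f_0+\sum_{j\in J}\omega_j\delta_j,$$
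where $c_0\in[1/2,1]$ makes $f_0$ a density.

Then $f_\omega$ is a density and $f_\omega\ge f_0/2\ge f_C/4$. Since $f_0$ is a mixture of translates of $f_C$, its characteristic function is bounded in modulus by $e^{-|t|}$. The series defining $f_\omega$ converges in the Sobolev norm of order $s$, uniformly in $\omega$. So $f_\omega\in\mathcal F^s$, and $\omega\mapsto f_\omega$ is continuous from the product topology to both the $L^2$ and the supremum norm.

Call $\omega$ *finite* if it has finitely many nonzero coordinates. In that case $f_\omega\in\mathcal F^2$.

*Closeness of the observation laws.* We have $f_\omega*f_Z\ge cf_C$. The function $\delta_j*f_Z$ has Fourier transform $\tau_j\{\psi(t-j)+\psi(t+j)\}$, so $|\delta_j*f_Z|\le C\tau_jf_C$. If $f=f_\omega$ with $\omega_j=0$, the $\chi^2$ divergence of the law of $Y$ under $f+\delta_j$ from its law under $f$ is therefore at most $C\tau_j^2$. Take
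$$n=n_j=\lceil \ell_jw_j/e_j\rceil,\qquad \ell_j\ge1.$$
By (A.7) and the Cauchy–Schwarz inequality, there is a constant $C_2$ such that every event $E$ determined by the sample satisfies
$$P_{f+\delta_j}(E)^2\le e^{C_2\ell_j}P_f(E). \tag{A.8}$$

In the next lemma the loss $\mathcal L_f$ is either $\mathrm{MISE}(\widehat h_n)$, computed under $f$, for a given selector, or $R(\widetilde f_n-f)$ for a given density estimator. In both cases we write $\mathcal R_n=\mathcal L_f/\mathcal M_n(f)$, with $f$ the true density.

**Lemma A.3.** *Let $f=f_\omega$ with $\omega$ finite, and let $\lambda$ be one of the values used to choose $J$. Suppose that one of the following holds, the upper limit being attained within $J$:*

*(i) $\rho_0(\lambda)>0$, and $\mathcal R_n=O_P(1)$ at $f$;*

*(ii) $\rho(\lambda)=\infty$, and $\mathrm E\,\mathcal R_n=O(1)$ at $f$.*

*Then for every $0<C<G(\lambda)$ there are sample sizes $n_j\to\infty$ such that $P_{f+\delta_j}(\mathcal R_{n_j}>C)\to1$ along an infinite subset of $J$.*

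*Proof.* We work along a subset of $J$ attaining the upper limit, with $n=n_j$ as above and $1\le\ell_j=O(\log j)$. A subscript on $B$ indicates the function whose Fourier transform replaces $\varphi_X$. Note that $\sqrt B$ is a seminorm in that function.

*Step 1: the minimal risk at $f$.* Take $S=j^\theta$ with $\kappa/4<\theta<1$. Then $B_f(S)=O(e_jj^{\kappa-4\theta})$. By (A.1) and (A.6),
$$V(S)/n\le W(S)e_j/w_j\le2e_jj^{-(1-\theta)\nu}\log j.$$
So there is $\eta>0$, not depending on the choice of $\ell_j$, such that for large $j$
$$\mathcal M_n(f)\le e_jj^{-2\eta}. \tag{A.9}$$

*Step 2: the minimal risk at $f+\delta_j$.* The Fourier transform of $\delta_j$ vanishes unless $j-2\le|t|\le j+2$. Hence $B_{\delta_j}(\lambda j)\sim e_j/G(\lambda)$, whereas $B_f(\lambda j)=O(j^{-4})=o(e_j)$. The bandwidth $1/(\lambda j)$ gives
$$\mathcal M_n(f+\delta_j)\le e_j\Big\{\frac1{G(\lambda)}+\frac{W(\lambda j)}{\ell_jw_j}+o(1)\Big\}. \tag{A.10}$$

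*Step 3: no decision is good at both densities.* Let $E_j=\{\mathcal L_f>e_jj^{-\eta}\}$. We claim that, uniformly on $E_j^c$,
$$\mathcal L_{f+\delta_j}\ge\{1-o(1)\}e_j. \tag{A.11}$$
For a density estimator this is the triangle inequality.

For a selector, put $T=1/\widehat h_n$ and fix $\lambda'>1$. By (A.6), $w_j\to\infty$. If $T\ge\lambda'j$, then (2.2) and (2.3) give, for large $j$,
$$\mathcal L_f\ge\{\pi^{-1}k(1/\lambda')^2w_j-R(f)\}/n\ge ce_j/\log j>e_jj^{-\eta}.$$
On $E_j^c$ we thus have $T<\lambda'j$, and also $B_f(T)\le e_jj^{-\eta}$. Consequently
$$\mathcal L_{f+\delta_j}^{1/2}\ge B_{\delta_j}(T)^{1/2}-B_f(T)^{1/2}\ge\Big\{1-k\Big(\frac{j-2}{\lambda'j}\Big)-j^{-\eta/2}\Big\}e_j^{1/2}.$$
Letting $j\to\infty$ and then $\lambda'\downarrow1$ proves (A.11).

*Step 4: change of measure.* By (A.9), the ratio $\mathcal R_n$ at $f$ exceeds $j^\eta$ on $E_j$.

In case (i), take a constant $\ell_j=\ell$ so large that $1/G(\lambda)+1/\{\ell\rho_0(\lambda)\}<1/C$. Then $P_f(E_j)\to0$, and (A.8) gives $P_{f+\delta_j}(E_j)\to0$.

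In case (ii), take $\ell_j=\eta(\log j)/(2C_2)$. Markov's inequality gives $P_f(E_j)=O(j^{-\eta})$, so (A.8) again gives $P_{f+\delta_j}(E_j)\to0$. The middle term in (A.10) now tends to zero.

In both cases the result follows from (A.10) and (A.11). $\square$

### A.4 Proofs of Theorems 2, 3 and 4

#### A.4.1 Lower bounds

We pass from Lemma A.3 to a single density by a category argument. For a fixed sample, $\mathcal L_{f_\omega}$ is continuous in $\omega$. The positive quantity $\mathcal M_n(f_\omega)$ is an infimum of continuous functions, so it is upper semicontinuous. The likelihood is continuous in $\omega$. By Fatou's lemma, $\mathrm E_{f_\omega}\mathcal R_n$ and $P_{f_\omega}(\mathcal R_n>C)$ are lower semicontinuous. The sets
$$\mathcal P(N,C)=\{\omega:P_{f_\omega}(\mathcal R_n>C)\le\tfrac12\text{ for all }n\ge N\},$$
$$\mathcal E(N,C)=\{\omega:\mathrm E_{f_\omega}\mathcal R_n\le C\text{ for all }n\ge N\}$$
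are therefore closed.

If countably many such sets cover $\{0,1\}^J$, Baire's theorem shows that one of them contains a cylinder. That set contains a finite $\omega$, and also the index of $f_\omega+\delta_j$ for every large $j\in J$.

*Theorem 2(i).* Suppose $P(\mathcal R_n\le C)\to1$ throughout $\mathcal F^s$. Then the sets $\mathcal P(N,C)$, $N\ge1$, form a cover. The resulting cylinder contradicts Lemma A.3(i).

Next suppose $\widehat h_n/h_n\to1$ in probability throughout $\mathcal F^s$. Choose $d>1$ with $d^8<C$. With probability tending to one, $h_n\le d\widehat h_n\le d^2h_n$. By (2.3) and (2.4), the selector $d\widehat h_n$ then has ratio at most $d^8+o(1)$. This contradicts the first part.

*Theorem 2(ii).* If $\mathcal R_n=O_P(1)$ throughout $\mathcal F^s$, the sets $\mathcal P(N,N)$ form a cover, and one of them contains a cylinder. Choose an integer $\lambda$ with $G(\lambda)>N$. Lemma A.3(i) with $C=N$ gives a contradiction.

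*Theorem 3, (d) implies (a).* Suppose that (d) holds and that $\rho(\lambda)=\infty$ for all $\lambda>1$. For the estimator in (d), the sets $\mathcal E(N,N)$ form a cover, and one of them contains a cylinder. This contradicts Lemma A.3(ii), applied with $N<C<G(\lambda)$.

*Theorem 4(ii).* The case $\Lambda=1$ is trivial. If $\Lambda>1$ and $C^*<G(\Lambda)$, choose $\lambda\in(1,\Lambda)$ and constants with $C^*<C'<C<G(\lambda)$. For some selector the sets $\mathcal E(N,C')$ form a cover. This again contradicts Lemma A.3(ii). $\square$

#### A.4.2 Upper bounds

If $\sqrt j\le i\le j$, then $\log j\le2\log i$. If $i<\sqrt j$, then $w_i\le2j^{-\nu/2}W(j)$ for large $j$, by (A.1). Hence $\limsup D_j/W(\lambda j)\le2\rho(\lambda)$. By (2.3), for $\mu'>\lambda>1$,
$$\limsup_{j\to\infty}\frac{\Delta_j}{V(\mu'j)}\le\frac{\pi\{\sqrt{2\rho(\lambda)}+2\rho(\lambda)\}}{k(\lambda/\mu')^2}. \tag{A.12}$$

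*Theorem 4(i).* By (A.12), $\Delta_j/V(\mu'j)\to0$ for every $\mu'>\Lambda$. So we can let $\mu_j\downarrow\Lambda$ slowly enough that $\Delta_j/V(\mu_jj)\to0$. This choice does not involve $f$. Lemma A.2 then applies for every small $\varepsilon>0$.

*Theorem 3, (a) implies (b).* Condition (E3) gives $\rho(a\lambda)\le\rho(\lambda)/2$. Under (a), therefore, $\rho(\lambda)\to0$ as $\lambda\to\infty$. Take $\mu_j=2\lambda$ for all $j$, with $\lambda$ so large that the right side of (A.12) at $\mu'=2\lambda$ is below $A^{-2}$. Lemma A.2 gives $C^*\le2G(2\lambda)$.

Statement (b) clearly implies (c). To obtain (d) from (c), put $n'=\lfloor n/2\rfloor$. Select the bandwidth from $n'$ observations, and compute the kernel estimator from $n'$ others. Its expected integrated squared error is $\mathcal M_{n'}(f)\,\mathrm E\,\mathcal R_{n'}$. By (2.1), $\mathcal M_{n'}(f)\le3\mathcal M_n(f)$ for $n\ge2$. $\square$

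### A.5 Proofs for the examples

#### A.5.1 Proof of Theorem 5

Constants may depend on $\alpha$. Write $|y|_{\mathbb Z}$ for the distance from $y$ to the nearest integer, and let
$$\mathcal Z=\{(q,p)\in\mathbb Z^2:(q,p)\equiv\pm(1,2)\bmod 3\}.$$
The periodic map $(x,y)\mapsto1+e^{2\pi ix/3}+e^{2\pi iy/3}$ vanishes exactly on $\mathcal Z$, and its real differential is invertible there. With $x=3t/(2\pi)$ and $\Pi(t)=1+e^{it}+e^{i\alpha t}$, it follows that
$$|\Pi(t)|\asymp\operatorname{dist}\{(x,\alpha x),\mathcal Z\}. \tag{A.13}$$
In particular $\Pi$ has no real zeros when $\alpha$ is irrational.

For $q\ge1$, let $d_q=\min\{|q\alpha-p|:(q,p)\in\mathcal Z\}$ if $3\nmid q$, and let $d_q=1$ otherwise. Then $|q\alpha|_{\mathbb Z}\le d_q\le3/2$. On the interval $I_q=\{t:|x-q|\le1/2\}$, (A.13) gives $|\Pi(t)|^2\asymp(x-q)^2+d_q^2$. Hence
$$\int_{I_q}w\asymp q^4/d_q. \tag{A.14}$$

*Condition E.* Condition (E1) is clear. The bound $|q\alpha|_{\mathbb Z}\ge cq^{-2}$ holds for badly approximable $\alpha$, and for almost every $\alpha$ by the Borel–Cantelli lemma. It implies $|\varphi_Z'(t)/\varphi_Z(t)|\le C/|\Pi(t)|\le Ct^2$ for large $t$. So (E2) holds with $\gamma=3$.

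Since $2\mathcal Z\subset\mathcal Z$, (A.13) gives $|\Pi(2^mt)|\le C2^m|\Pi(t)|$ uniformly in $m\ge0$. Thus $w(2^mt)\ge c4^mw(t)$ for $t\ge1$, and
$$W(2^mT)\ge c8^m\{W(T)-W(1)\}.$$
A large fixed $m$ yields (E3).

*Statement (i).* Since $d_q\ge c/q$, (A.14) gives $w_j\le Cj^5$.

The partial quotients of $\alpha$ are bounded, so for every large $N$ some convergent has denominator $q\in[cN,N]$. Modulo one, any $q$ consecutive multiples of $\alpha$ come within $1/q$ of each point of some translate of $q^{-1}\mathbb Z$. The points $m\alpha$ with $N\le m<2N$ therefore meet every arc of length $C/N$.

Now $d_{3m+1}=3\,|m\alpha+(\alpha-2)/3|_{\mathbb Z}$. Summing over disjoint arcs of length $C/N$ gives
$$\sum_{N\le m<2N}1/d_{3m+1}\ge cN\log N.$$
By (A.14), $W(T)\ge cT^5\log T$ for large $T$. So $\rho(\lambda)<\infty$, and Theorem 3 applies.

*Statement (ii).* We use Khintchine's theorem with congruence conditions (Harman, 1988; see Theorem 1.2 of Nesharim, Rühr and Shi, 2020). It states that if $\Psi>0$ is nonincreasing and $\sum_q\Psi(q)=\infty$, then for almost every $\alpha$ the inequality $|q\alpha-p|<\Psi(|q|)$ has infinitely many solutions with $p$ and $q$ in prescribed residue classes.

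Since $\mathcal Z=-\mathcal Z$, almost every $\alpha$ has infinitely many pairs $(q,p)\in\mathcal Z$ with $q\ge2$ and
$$d:=|q\alpha-p|\le1/(q\log q).$$
Dividing a pair by its greatest common divisor keeps it in $\mathcal Z$ and does not increase $dq\log q$. As $\alpha$ is irrational, there are infinitely many coprime such pairs.

Fix an integer $N>\lambda$, take a coprime pair with $q$ large, and let $1\le q'\le Nq$. If $q$ divides $q'$, then $|q'\alpha|_{\mathbb Z}\ge d$. Otherwise $|q'p/q|_{\mathbb Z}\ge1/q\ge2Nd$, so that
$$|q'\alpha|_{\mathbb Z}\ge|q'p/q|_{\mathbb Z}-Nd\ge\tfrac12|q'p/q|_{\mathbb Z}.$$
Each nonzero residue modulo $q$ occurs $N$ times among the numbers $q'p$. Hence
$$\sum_{q'\le Nq}1/d_{q'}\le N/d+CNq\log q\le CN/d.$$
By (A.14), $W(2\pi Nq/3)\le CN^5q^4/d$. Also by (A.14), some $j$ with $|j-2\pi q/3|\le3$ has $w_j\ge cq^4/d$. For large $q$ we have $\lambda j\le2\pi Nq/3$. Therefore $\rho_0(\lambda)\ge cN^{-5}>0$. $\square$

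#### A.5.2 Proof of Proposition 1

Put $S_m=\Lambda^{2m}$. For large $m$, define a step function equal to $m^3$ on $[S_m,S_{m+1})$, except on $[\Lambda S_m,\Lambda S_m+4]$, where it equals $(m+1)^3$. Let $\Theta$ be its convolution with a smooth density supported in $[-1,1]$. For large $t$,
$$\Theta(t)\ge c\log^3t,\qquad |\Theta'(t)|+|\Theta''(t)|\le C\log^2t.$$

Let $\chi$ be a smooth function increasing from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$. Set
$$\varphi_Z(t)=e^{-|t|}+u(t),\qquad u(t)=\chi(|t|-t_0)\{e^{-\Theta(|t|)/2}-e^{-|t|}\}.$$
As $t_0\to\infty$, $\int(|u|+|u''|)\to0$. For large $t_0$ the inverse Fourier transform of $u$ is thus bounded in modulus by $f_C/2$. So $\varphi_Z$ is a positive characteristic function, and its density is symmetric and lies between $f_C/2$ and $3f_C/2$. Conditions (E1) and (E2) follow, and $w=e^\Theta$ for large $t$.

For $S_m\le T<S_{m+1}$ we have $W(T)\le CTe^{(m+1)^3}$ and $W(\Lambda^6T)\ge cTe^{(m+2)^3}$. This proves (E3).

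Let $1<\lambda<\Lambda$, and choose $j$ with $[j-1,j]\subset[\Lambda S_m+1,\Lambda S_m+3]$. For large $m$ we have $w_j=e^{(m+1)^3}$ and $\lambda j<S_{m+1}-1$. Hence
$$W(\lambda j)\le CS_{m+1}e^{m^3}+6e^{(m+1)^3}\le7w_j,$$
and so $\rho(\lambda)=\infty$.

Let $\lambda>\Lambda$. Given a large $j$, choose $m$ with $\Lambda S_m-1<j\le\Lambda S_{m+1}-1$. Then $w_j\le e^{(m+1)^3}$. On the other hand $w\ge e^{(m+1)^3}$ on $[S_{m+1}+1,\lambda j]$, an interval of length at least $cj$. So $w_j/W(\lambda j)=O(1/j)$ and $\rho(\lambda)=0$.

Theorem 4 now gives $C^*=G(\Lambda)$. $\square$
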